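\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\df}{df}

\title{The Exact Cost of Overfitting with Product Kernels\\ in Fixed Dimension}
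\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overfitting is called tempered when a model that interpolates noisy labels has a limiting test error that is finite but larger than the Bayes risk.
For kernels whose eigenvalues decay with exponent $\alpha$, a widely used calculation predicts that the ratio of the two is exactly $\alpha$.
However, the calculation replaces the eigenfunctions by independent Gaussian variables, which is not justified in fixed dimension and gives the wrong answer on the line.
We prove that the prediction is exact for tensor-product kernels in every fixed dimension $d\geq2$, for any input density on the cube that is bounded above and below.
In particular, the risk of interpolation with the Laplace kernel $\exp(-\gamma\|x-y\|_1)$ converges to twice the Bayes risk.
Moreover, we show that the fitted value at a test point is asymptotically normal, which determines the limiting classification error, and we compute the risk for ridge parameters at the critical scale.
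\end{abstract}

\section{Introduction}

Models that fit noisy training data exactly can still predict well, and minimum-norm kernel interpolation is a standard setting in which to study this behavior \cite{BMM,BLLT}.
Mallinar et al.\ \cite{Mallinar} observed that many interpolating methods are neither consistent nor catastrophic, and called this regime tempered overfitting.
Their main theoretical example is a kernel with eigenvalues $j^{-\alpha}$, for which they derived the limiting test error $\alpha\sigma^2$, where $\sigma^2$ is the noise variance.
The derivation uses a risk formula from statistical physics \cite{Sollich,Bordelon,Simon} that treats the kernel eigenfunctions as independent Gaussian variables.
This Gaussian ansatz is also the basis of later work on the cost of overfitting \cite{Zhou}.

The risk formula has been proved for features that have independent coordinates or satisfy concentration inequalities \cite{CM,MS}, and tempered overfitting has been proved for independent sub-Gaussian features \cite{CLKB}.
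Such hypotheses suit high-dimensional inputs.
They do not cover interpolation with a fixed kernel on a fixed domain, where infinitely many eigenfunctions depend on the same $d$ random numbers.
In that setting, interpolation in isotropic Sobolev spaces is known to have excess risk bounded below by a constant \cite{RZ,Buchholz,Haas,Karhadkar}.
Further lower bounds appear in \cite{BBP,LZL}, and upper bounds under realistic assumptions appear in \cite{BS}.
These results do not identify the limit.
To our knowledge, the predicted value $\alpha\sigma^2$ has not been established for any kernel in any fixed dimension, and for the Laplace kernel on an interval it is false (Remark \ref{rem:one}).

In this paper, we prove the prediction for tensor-product kernels, whose native spaces are Sobolev spaces of mixed smoothness.
These include the $\ell_1$ Laplace kernel, as well as the product Mat\'ern and power-exponential kernels used in kriging.
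We make the following contributions.
\begin{itemize}
\item {\bf Exact Tempered Overfitting.} For every fixed $d\geq2$, the risk of the interpolant converges in probability to $\alpha$ times the Bayes risk. The ratio does not depend on the dimension, the bandwidth, the input density, or the noise distribution.
\item {\bf Limiting Distribution.} The prediction at a test point is asymptotically normal with an explicit variance. This gives an exact formula for the limiting classification error.
\item {\bf Range of the Gaussian Ansatz.} We also treat ridge parameters at the scale where they begin to affect the risk. There the ansatz remains exact for uniform inputs, but it fails for every other input density.
\end{itemize}
The reason for these results is that the posterior variance of the associated Gaussian process concentrates at each point.
The effective dimension of a mixed Sobolev space contains a factor $\log^{d-1}$, whereas its embedding into $L^4$ does not, and the ratio of the two controls the fluctuations.

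Section \ref{Sec:problem} states the problem. Section \ref{Sec:main} contains the main theorem and its proof. Section \ref{Sec:apps} applies it to classification, to the Gaussian ansatz, and to random feature models.

{\bf Notations.} We write $D=[0,1]^d$, $|\zb|$ for the Euclidean norm, and $\hat f(\omega)=\int f(x)e^{-2\pi i\langle\omega,x\rangle}dx$.
For operators, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order, and $f\otimes f$ is the map $g\mapsto\langle f,g\rangle f$.
Constants $C,c>0$ may change from line to line.
They may depend on the kernel, the data distribution, and the fixed parameters of a statement, but not on the sample size $n$, the scale $s$, or the point $x$.
We write $Z_n=O_P(a_n)$ if $Z_n/a_n$ is bounded in probability.

\section{Problem Statement}
\label{Sec:problem}
Let $(X_i,Y_i)$, $1\leq i\leq n$, be independent copies of a test pair $(X,Y)\in D\times\R$.
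Let $f^*(x)$ and $\sigma^2(x)$ be the conditional mean and variance of $Y$ given $X=x$.
The risk of a function $f$ is $R(f)=\E(Y-f(X))^2$, where the expectation is over the test pair, and the Bayes risk is $R^*=\E\sigma^2(X)$.

\begin{assumption}
\label{A:data}
The input $X$ has a measurable density $p$ with $0<p_0\leq p\leq p_1<\infty$ on $D$.
The function $f^*$ is the restriction of an element of the Sobolev space $H^\beta(\R^d)$ for some $\beta>0$.
The conditional fourth moment of $Y-f^*(X)$ given $X$ is bounded.
\end{assumption}
Since $\beta$ may be small, $f^*$ may have jumps and need not belong to the native space of the kernel.

\begin{assumption}
\label{A:kernel}
The kernel is
\[
k(x,y)=\int_{\R^d}e^{2\pi i\langle\omega,x-y\rangle}\rho(\omega)\,d\omega,\qquad \rho(\omega)=\prod_{j=1}^d\rho_j(\omega_j),
\]
where each $\rho_j$ is an even, continuous, positive probability density.
There is $\alpha>1$ such that $|\omega_j|^\alpha\rho_j(\omega_j)$ has a finite positive limit as $|\omega_j|\to\infty$, for every $j$.
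\end{assumption}
Cauchy densities give the Laplace kernel $\exp(-\gamma\|x-y\|_1)$, with $\alpha=2$.
Stable densities give $\exp(-\gamma\|x-y\|_q^q)$ for $0<q<2$, with $\alpha=1+q$.
A product of Mat\'ern kernels of smoothness $\nu$ has $\alpha=1+2\nu$.

Let $\Kb=(k(X_i,X_j))_{i,j\leq n}$, $\kb(x)=(k(x,X_i))_{i\leq n}$ and $\yb=(Y_i)_{i\leq n}$.
The matrix $\Kb$ is almost surely invertible because $\rho>0$.
For $\lambda\geq0$, define
\[
f_{n,\lambda}(x)=\kb(x)^\top(\Kb+\lambda\Ib)^{-1}\yb .
\]
Then $f_n=f_{n,0}$ is the minimum-norm interpolant.
Let $\lambda_j$ be the eigenvalues of the kernel in $L^2(p)$, and set $\df_m(s)=\sum_j(\lambda_j/(\lambda_j+s))^m$.
Up to a bias term, the Gaussian ansatz predicts
\begin{equation}
\label{ansatz}
R(f_{n,\lambda})\approx\frac{R^*}{1-\df_2(s)/n},\qquad\text{where } \df_1(s)+\frac{\lambda}{s}=n .
\end{equation}
For $\lambda=0$ and eigenvalues that vary regularly with exponent $-\alpha$, the right-hand side tends to $\alpha R^*$.

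\begin{problem}
For a fixed kernel and a fixed data distribution, decide whether $R(f_n)$ converges as $n\to\infty$, and whether its limit is $\alpha R^*$.
\end{problem}

\section{Generalization Error of Product Kernel Interpolation}
\label{Sec:main}
From now on, $d\geq2$ and Assumptions \ref{A:data} and \ref{A:kernel} hold.

\subsection{Set-up and Notations}
Let $\Hc$ be the reproducing kernel Hilbert space of $k$ on $\R^d$, so that $\|f\|_\Hc^2=\int|\hat f|^2/\rho$.
Since $\rho(\omega)\asymp\prod_j(1+|\omega_j|)^{-\alpha}$, this is the $d$-fold tensor power of $H^{\alpha/2}(\R)$ with an equivalent norm; see \cite[Section 3.1]{LNS} for the Cauchy case.
Unmarked inner products of functions are taken in $\Hc$.
Put $\phi_x=k(x,\cdot)$ and $\phi_i=\phi_{X_i}$. For a bounded function $a$ on $D$, define the operators
\[
S_a=\int_Da(x)\,\phi_x\otimes\phi_x\,dx,\qquad S=S_1,\qquad \Sigma=\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i .
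\]
Thus $\langle f,Sf\rangle=\|f\|^2_{L^2(D)}$, $\|S\|\leq1$ and $\E\Sigma=S_p$. For $s>0$, let
\[
\Nc(s)=\int_{\R^d}\frac{\rho}{\rho+s}\,d\omega,\qquad \|f\|_{(s)}^2=\|f\|_{L^2(D)}^2+s\|f\|_\Hc^2 .
\]
The next two lemmas are versions of standard facts about mixed smoothness \cite{DTU}.

\begin{lemma}[{\bf Effective Dimension}]
\label{L:dim}
As $s\to0$, we have $\Nc(s)\sim c\,s^{-1/\alpha}\log^{d-1}(1/s)$.
For each fixed $M$, the region $\{\min_j|\omega_j|\leq M\}$ contributes $o(\Nc(s))$ to the integral.
\end{lemma}
\begin{proof}
For each $M>0$, induction on $d$ shows that $\{\omega\in[M,\infty)^d:\prod_j\omega_j\leq r\}$ has volume asymptotic to $r\log^{d-1}r/(d-1)!$ as $r\to\infty$.
By the same estimate in dimension $d-1$, the part of $\{\rho\geq s\}$ where $\min_j|\omega_j|\leq M$ has volume $O(s^{-1/\alpha}\log^{d-2}(e+1/s))$.
On the remaining part, $\rho(\omega)\prod_j|\omega_j|^\alpha$ is arbitrarily close to a positive constant when $M$ is large.
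Hence $\vol\{\rho\geq s\}\sim c\,s^{-1/\alpha}\log^{d-1}(1/s)$.
Both claims follow by dominated convergence from $\Nc(s)=\int_0^\infty\vol\{\rho\geq sy\}(1+y)^{-2}dy$ and its restriction to the region, because $\alpha>1$.
\end{proof}

We define $\kappa=\kappa_n\leq1$ and the critical ridge scale $\tau=\tau_n$ by
\[
\Nc(\kappa)=n,\qquad \tau=n\kappa .
\]
Lemma \ref{L:dim} gives $\Nc(s)\asymp s^{-1/\alpha}\log^{d-1}(e/s)$ on $(0,1]$, and therefore
\begin{equation}
\label{scales}
\kappa^{-1/\alpha}\asymp\frac{n}{\log^{d-1}n},\qquad \frac{\Nc(s')}{\Nc(s)}\leq C\Big(\frac{s}{s'}\Big)^{1/\alpha}\quad\text{for }0<s\leq s'\leq1 .
\end{equation}

\begin{lemma}[{\bf Embeddings}]
\label{L:embed}
For $f\in\Hc$, $0<s\leq1$ and fixed $1<r<\infty$,
\begin{align}
\sup_{x\in D}|f(x)|^2&\leq C\,\Nc(s)\,\|f\|_{(s)}^2, \label{sup}\\
\int_D|f|^{2r}&\leq C\,s^{-(r-1)/\alpha}\,\|f\|_{(s)}^{2r}. \label{Lr}
\end{align}
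Both inequalities remain true if $D$ is replaced by $\R^d$ on both sides.
\end{lemma}
\begin{proof}
On $\R^d$, the squared norm on the right is $\int|\hat f|^2(1+s/\rho)$, and \eqref{sup} is the Cauchy--Schwarz inequality.
Let $\theta=1-1/r<\alpha$.
We apply the embedding $H^{\theta/2}(\R)\subset L^{2r}(\R)$ in one variable at a time, using Minkowski's integral inequality between the steps. This gives
\[
\|f\|_{L^{2r}(\R^d)}^2\leq C\int|\hat f|^2\prod_j(1+|\omega_j|)^{\theta}\leq C\int|\hat f|^2\rho^{-\theta/\alpha}\leq Cs^{-\theta/\alpha}\int|\hat f|^2\Big(1+\frac s\rho\Big),
\]
which is \eqref{Lr}.
For the cube, let $P$ restrict a function on $\R$ to $[0,1]$ and extend it by a higher-order reflection and a smooth cutoff.
This operator is bounded on $L^2(\R)$ and on $H^{\alpha/2}(\R)$.
Hence $g=P^{\otimes d}f$ agrees with $f$ on $D$ and satisfies $\|g\|_{L^2(\R^d)}\leq C\|f\|_{L^2(D)}$ and $\|g\|_\Hc\leq C\|f\|_\Hc$.
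Apply the inequalities on $\R^d$ to $g$.
\end{proof}
An equivalent form of \eqref{sup} is $\langle\phi_x,(S+s)^{-1}\phi_x\rangle\leq C\Nc(s)$ for $x\in D$.

Finally, for $t\geq0$ and $b>0$, let $u=u(t,b)$ be the positive solution of
\begin{equation}
\label{fixed}
u=\Big(\frac{b}{t+u}\Big)^{1/\alpha-1}.
\end{equation}
In the variable $\log u$, the right-hand side is a contraction with constant $1-1/\alpha$, so the solution is unique and smooth in $(t,b)$.
We have $u(0,b)=b^{1-\alpha}$ and $\partial_tu=(\alpha-1)u/(\alpha t+u)$. We set
\[
V_t(x)=\partial_tu(t,p(x)),\qquad\text{so that}\qquad V_0\equiv\alpha-1 .
\]

\subsection{Main Results}

\begin{theorem}[{\bf Limit of the Generalization Error}]
\label{main}
Let $d\geq2$ and let Assumptions \ref{A:data} and \ref{A:kernel} hold. Then the minimum-norm interpolant satisfies
\[
R(f_n)\longrightarrow\alpha R^*\qquad\text{in probability.}
\]
More generally, fix $t\geq0$ and let $\lambda=t\tau_n$. Then
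\begin{enumerate}
\item[(a)] $R(f_{n,\lambda})\to R^*+\E[V_t(X)\sigma^2(X)]$ in probability;
\item[(b)] the conditional law of $f_{n,\lambda}(X)$ given $X$ converges weakly, in probability, to the normal law with mean $f^*(X)$ and variance $V_t(X)\sigma^2(X)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the Laplace kernel the limit is $2R^*$, which is also the limiting risk of the nearest neighbor rule \cite{Cover}.
That rule copies one noisy label.
In contrast, every single label has a vanishing weight in $f_n(X)$, by Theorem \ref{T:weights} below.
\end{remark}

\begin{remark}
\label{rem:one}
The condition $d\geq2$ is necessary.
Take the Laplace kernel with $d=1$ and uniform inputs.
Between consecutive inputs $a<b$, only two labels have nonzero weight, and the weights are $\sinh(\gamma(b-x))/\sinh(\gamma(b-a))$ and $\sinh(\gamma(x-a))/\sinh(\gamma(b-a))$.
The integrated sum of squared weights therefore tends to $\int_0^1(\theta^2+(1-\theta)^2)d\theta=2/3$, whereas the ansatz predicts $\alpha-1=1$.
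\end{remark}

The proof has three parts.
We first bound the small eigenvalues of $\Kb$.
We then compute the posterior variance at a positive noise level.
Lastly, we differentiate in the noise level and use the first part to send that level to zero.

\subsection{Conditioning of the Kernel Matrix}
Let $\mu_{\min}$ be the smallest eigenvalue of $\Kb$, and put $B=(\Sigma+\kappa)^{-1/2}S(\Sigma+\kappa)^{-1/2}$.

\begin{theorem}[{\bf Spectral Bounds}]
\label{T:spec}
For every fixed $q\geq1$,
\begin{enumerate}
\item[(a)] $\E\tr B^q\leq Cn$;
\item[(b)] $\tr(\tau\Kb^{-1})^q=O_P(n)$.
\end{enumerate}
Consequently, $\Lambda:=(1+\|B\|)(1+\tau/\mu_{\min})$ is $O_P(n^\eta)$ for every $\eta>0$.
\end{theorem}

We use the matrix Rosenthal inequalities \cite[Corollary 7.4]{Mackey}.
Let $r\geq2$ be an even integer.
For independent positive semidefinite matrices $P_i$ and independent centered self-adjoint matrices $Z_i$,
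\begin{align}
\E\tr\Big(\sum_iP_i\Big)^r&\leq C_r\Big[\tr\Big(\sum_i\E P_i\Big)^r+\sum_i\E\tr P_i^r\Big], \label{ros1}\\
\E\tr\Big(\sum_iZ_i\Big)^{2r}&\leq C_r\Big[\tr\Big(\sum_i\E Z_i^2\Big)^r+\sum_i\E\tr Z_i^{2r}\Big]. \label{ros2}
\end{align}
The constants do not depend on the dimension, so both bounds extend to trace-class operators by finite-dimensional compression.
Suppose that $P_1,\dots,P_N$ are i.i.d.\ with $\tr P_i\leq M\leq N$ and $\|\E P_i\|\leq1$.
Then $\E P_i^2\preceq M\,\E P_i$, and \eqref{ros2} gives
\begin{equation}
\label{ros3}
\E\tr\Big(\frac1N\sum_{i=1}^NP_i-\E P_1\Big)^{2r}\leq C_r\,M\,(M/N)^r .
\end{equation}

Part (b) needs two lemmas. The first one interpolates with bump functions, as in \cite{RZ}, but it chooses the aspect ratio of each bump.

\begin{lemma}
\label{L:min}
With probability tending to one, $\mu_{\min}\geq\tau(\log n)^{-C}$.
\end{lemma}
\begin{proof}
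Let $a=1/(n\log^2n)$ and fix $i$.
For $j\neq i$, let $U_j$ and $W_j$ be the distances between $X_i$ and $X_j$ in the first and the second coordinate.
Say that $j$ blocks $r\in[a,1]$ if $U_j\leq r$ and $W_j\leq a/r$.
The values of $\log r$ blocked by $j$ form an interval of length
\[
\ell_j=\log_+\frac{a}{\max(U_j,a)\max(W_j,a)} .
\]
Given $X_i$, the pairs $(U_j,W_j)$ are independent with density at most $4p_1$. Thus
\[
\E[e^{\ell_j}\mid X_i]\leq1+4p_1a(1+\log(1/a))^2\leq1+C/n .
\]
If every $r$ is blocked, then $\sum_j\ell_j\geq\log(1/a)$, and by Markov's inequality this has probability at most $Ca$.
Since $na\to0$, with probability tending to one every $i$ has an unblocked value $r$.
On this event, take a power of two $r_i\in(r/2,r]$ and put $h_i=a/(2r_i)\leq a/r\leq1$.
No other input satisfies both $U_j\leq r_i$ and $W_j\leq h_i$.

Fix a smooth function $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$, and let
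\[
\psi_i(x)=\psi\Big(\frac{x_1-X_{i1}}{r_i}\Big)\,\psi\Big(\frac{x_2-X_{i2}}{h_i}\Big)\prod_{l\geq3}\psi(x_l-X_{il}).
\]
Then $\psi_i(X_j)=\delta_{ij}$.
Group the indices by the value of $r_i$.
There are at most $C\log n$ groups, and the bumps in a group $I$ have disjoint supports.
Let $\zb\in\R^n$.
After rescaling the first two coordinates, $\sum_{i\in I}z_i\psi_i$ becomes a combination $F$ of disjointly supported translates of one fixed bump.
Comparison with a Sobolev norm of integer order at least $\alpha d/2$ gives $\|F\|_\Hc^2\leq C\sum_{i\in I}z_i^2$.
Undoing the rescaling multiplies the squared norm by at most $C(r_ih_i)^{1-\alpha}$.
Since $\zb^\top\Kb^{-1}\zb$ is the least squared norm of an interpolant of $\zb$,
\[
\zb^\top\Kb^{-1}\zb\leq\Big\|\sum_iz_i\psi_i\Big\|_\Hc^2\leq Ca^{1-\alpha}\log n\,|\zb|^2 .
\]
The claim follows because $\tau\asymp n^{1-\alpha}\log^{\alpha(d-1)}n$ by \eqref{scales}.
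\end{proof}

\begin{lemma}
\label{L:count}
Fix an even integer $r\geq2$. For $0<s\leq\kappa$, the expected number of eigenvalues of $\Kb$ below $ns/2$ is at most
\[
Cn\big((s/\kappa)^{r/\alpha}+(\log n)^{1-r}\big).
\]
\end{lemma}
\begin{proof}
Define $g$ by $\hat g=\Nc(s)^{-1}\rho/(\rho+s)$, and let $\delta=n/\Nc(s)\leq1$. Then
\[
g(0)=1,\qquad 0\leq\hat g\leq\frac1{\Nc(s)},\qquad \|g\|_{L^2(\R^d)}^2+s\|g\|_\Hc^2=\frac1{\Nc(s)} .
\]
Write the positive semidefinite matrix $(g(X_i-X_j))_{i,j}$ as $\Ib+\Eb$, where $\Eb$ has zero diagonal.
Since $\rho\geq s\Nc(s)\hat g\geq ns\,\hat g$, we have $\Kb\succeq ns(\Ib+\Eb)$.
So the number of eigenvalues in question is at most $4^r\tr\Eb^{2r}$.

We use the standard decoupling by a random subset.
If $I$ is a uniformly random set of indices and $\Pi_I$ is the coordinate projection, then $\Eb=4\,\E_I[\Pi_I\Eb\Pi_{I^c}]$.
For fixed $I$, this block is distributed as a submatrix of $\Ab=(g(X_i-X_j'))_{i,j\leq n}$, where $(X_j')$ is an independent sample.
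By convexity of the Schatten norm, $\E\tr\Eb^{2r}\leq C\,\E\tr(\Ab\Ab^\top)^r$.

Given $(X_i)$, the columns of $\Ab$ are independent copies of a vector $\mathbf a$.
Plancherel's theorem and the bound $\hat g^2\leq\hat g/\Nc(s)$ give $n\,\E[\mathbf a\mathbf a^\top\mid(X_i)]\preceq p_1\delta(\Ib+\Eb)$.
By \eqref{ros1},
\[
\E\tr(\Ab\Ab^\top)^r\leq C\big(\delta^r\,\E\tr(\Ib+\Eb)^r+n\,\E|\mathbf a|^{2r}\big).
\]
The matrix $\Ib+\Eb$ is the Gram matrix of the independent unit vectors $\hat g^{1/2}e^{2\pi i\langle\cdot,X_i\rangle}$ in $L^2(\R^d)$.
Their second moment operator has trace one and norm at most $p_1/\Nc(s)$, so \eqref{ros1} gives $\E\tr(\Ib+\Eb)^r\leq Cn$.
For the last term, we apply the scalar case of \eqref{ros1} conditionally on $X_1'$, and then \eqref{Lr}:
\[
\E|\mathbf a|^{2r}\leq C\Big(n\int g^2\Big)^r+Cn\int g^{2r}\leq C\delta^r+C\delta\Big(\frac{s^{-1/\alpha}}{\Nc(s)}\Big)^{r-1}.
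\]
Finally, $\delta\leq C(s/\kappa)^{1/\alpha}$ by \eqref{scales}, and $s^{-1/\alpha}/\Nc(s)\leq C/\log n$ because $d\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:spec}]
(a) For $\kappa\leq s\leq1$, let $m_s$ be the number of eigenvalues of $(S+s)^{-1/2}(\Sigma-S_p)(S+s)^{-1/2}$ below $-p_0/2$.
By \eqref{sup}, we may apply \eqref{ros3} with $M=\Nc(s)$ to a constant multiple of this operator.
With \eqref{scales}, this gives $\E m_s\leq Cn(\kappa/s)^{r/\alpha}$.
On a subspace of codimension $m_s$, we have $\langle f,\Sigma f\rangle\geq p_0\langle f,Sf\rangle-\frac{p_0}2\langle f,(S+s)f\rangle$, and hence
\[
\langle f,Sf\rangle\leq\frac2{p_0}\langle f,\Sigma f\rangle+s\|f\|_\Hc^2\leq\frac{2s}{p_0\kappa}\langle f,(\Sigma+\kappa)f\rangle .
\]
Thus $B$ has at most $m_s$ eigenvalues above $2s/(p_0\kappa)$. Also $\|B\|\leq1/\kappa$.
It follows that, for every $y\geq2/p_0$, the expected number of eigenvalues above $y$ is at most $Cny^{-r/\alpha}$.
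If $r>\alpha q$, the eigenvalues above $2/p_0$ therefore contribute at most $Cn$ to $\E\tr B^q$.
The nonzero eigenvalues of $B$ are those of $S^{1/2}(\Sigma+\kappa)^{-1}S^{1/2}\preceq S/\kappa$.
So the remaining eigenvalues contribute at most $C\tr S(S+\kappa)^{-1}$, which is at most $Cn$ by \eqref{sup}.

(b) Let $N_j$ count the eigenvalues of $\Kb$ below $2^{-j-1}\tau$.
On the event of Lemma \ref{L:min},
\[
\tr(\tau\Kb^{-1})^q\leq2^qn+\sum_{j\geq0:\ 2^j\leq(\log n)^C}2^{q(j+2)}N_j .
\]
Apply Lemma \ref{L:count} with $s=2^{-j}\kappa$.
For a sufficiently large fixed $r$, it gives $\E N_j\leq Cn2^{-(q+1)j}$ throughout this range of $j$.
Hence the right-hand side has expectation at most $Cn$.

The bound on $\Lambda$ follows by taking $q$ large in (a) and (b).
\end{proof}

\subsection{Limit of the Posterior Variance}
In this subsection, $t$ is a fixed measurable function on $D$ that lies between two positive constants, and $t_i=t(X_i)$.
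For $0\leq\varepsilon\leq1$, define
\[
Q^{t,\varepsilon}=\Big(\kappa+\varepsilon S+\frac1n\sum_{i=1}^n\frac{\phi_i\otimes\phi_i}{t_i}\Big)^{-1},\qquad v^{t,\varepsilon}(x)=\frac1n\langle\phi_x,Q^{t,\varepsilon}\phi_x\rangle,\qquad v^t=v^{t,0}.
\]
By the Woodbury identity, $\tau v^t$ is the posterior variance of a Gaussian process with covariance $k$ that is observed with noise variances $\tau t_i$. Equivalently,
\begin{equation}
\label{variational}
v^t(x)=\min_{\zb\in\R^n}\Big\{\frac1\tau\Big\|\phi_x-\sum_iz_i\phi_i\Big\|_\Hc^2+\sum_it_iz_i^2\Big\}.
\end{equation}

\begin{theorem}[{\bf Posterior Variance}]
\label{T:var}
We have $\E\int_D|v^t(x)-u(t(x),p(x))|\,dx\to0$.
\end{theorem}

Self-consistent equations for the posterior variance were derived heuristically in \cite{Sollich,MO}.
We use the leave-one-out resolvent method of random matrix theory \cite{SB}, together with the next two lemmas.
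In the first one, we drop the superscripts, and $Q_i$ and $v_i$ denote the same quantities with the $i$-th summand removed.

\begin{lemma}[{\bf Concentration}]
\label{L:conc}
Fix $\varepsilon>0$ and let $\bar v=\E v$. Uniformly in $x\in D$ and in $i$,
\begin{gather}
v(x)+v_i(x)\leq C,\qquad \|Q\phi_x\|_{(\kappa)}^2+\|Q_i\phi_x\|_{(\kappa)}^2\leq Cn, \label{apriori}\\
n^{-4}\sum_{j=1}^n\E\,(Q_j\phi_x)(X_j)^4\leq C\log^{1-d}n, \label{fourth}\\
\E(v(x)-\bar v(x))^2+\E(v_i(x)-\bar v(x))^2\leq C\log^{1-d}n. \label{conc}
\end{gather}
\end{lemma}
\begin{proof}
Since $Q^{-1}\succeq\varepsilon(S+\kappa)$, inequality \eqref{sup} gives $v(x)\leq C$, and $\varepsilon\|Q\phi_x\|_{(\kappa)}^2\leq\langle\phi_x,Q\phi_x\rangle\leq Cn$.
The same holds for $Q_i$.
Next, $X_i$ is independent of $Q_i$, so \eqref{Lr} with $r=2$ gives
\[
\E\,(Q_i\phi_x)(X_i)^4\leq p_1\E\int_D(Q_i\phi_x)^4\leq C\kappa^{-1/\alpha}n^2 .
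\]
Together with \eqref{scales}, this proves \eqref{fourth}.
The Sherman--Morrison formula gives
\begin{equation}
\label{SM}
Q=Q_i-\frac1n\,\frac{Q_i\phi_i\otimes Q_i\phi_i}{t_i+v_i(X_i)},\qquad \frac{Q\phi_i}{t_i}=\frac{Q_i\phi_i}{t_i+v_i(X_i)} .
\end{equation}
Hence $0\leq v_i(x)-v(x)\leq Cn^{-2}(Q_i\phi_x)(X_i)^2$, and \eqref{fourth} yields $\sum_i\E(v_i(x)-v(x))^2\leq C\log^{1-d}n$.
By the Efron--Stein inequality, this sum also bounds the variance of $v(x)$. This proves \eqref{conc}.
\end{proof}

\begin{lemma}[{\bf Local Effective Dimension}]
\label{L:weyl}
Let $a$ be a measurable function on $D$ that lies between two positive constants, and put
\[
\Psi_s[a](x)=\frac{\langle\phi_x,(s+S_a)^{-1}\phi_x\rangle}{\Nc(s)} .
\]
Then $\Psi_s[a]\to a^{1/\alpha-1}$ in $L^1(D)$ as $s\to0$.
\end{lemma}
\begin{proof}
Let $G_a(x,y)=\langle\phi_x,(s+S_a)^{-1}\phi_y\rangle$, which is symmetric.
As in \eqref{apriori}, both $G_a(x,x)$ and $\|G_a(x,\cdot)\|_{(s)}^2$ are at most $C\Nc(s)$ on $D$.
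For a second function $a'$ with the same bounds, the resolvent identity reads
\[
G_a(x,x)-G_{a'}(x,x)=\int_D(a'-a)(y)\,G_a(x,y)\,G_{a'}(x,y)\,dy .
\]
Integrating absolute values in $x$ first gives $\|\Psi_s[a]-\Psi_s[a']\|_{L^1}\leq C\|a-a'\|_{L^1}$.
We may therefore assume that $a$ is continuous.
Since $\Psi_s[a]\leq C$, it suffices to prove convergence at each interior point $x$.

Put $b=a(x)$ and $G=G_a(x,\cdot)$, and define $g$ by $\hat g(\omega)=e^{-2\pi i\langle\omega,x\rangle}\rho/(s+b\rho)$. For every $f\in\Hc$,
\begin{equation}
\label{repro}
f(x)=s\langle f,g\rangle+b\int_{\R^d}fg\qquad\text{and}\qquad f(x)=s\langle f,G\rangle+\int_DafG .
\end{equation}
In particular, $b\int g^2\leq g(x)=\Nc(s/b)/b\sim b^{1/\alpha-1}\Nc(s)$ by Lemma \ref{L:dim}.
Fix $\delta>0$.
Choose a smooth $\chi$ with $0\leq\chi\leq1$ and $\chi(x)=1$, supported in a part of $D$ where $|a-b|\leq\delta$.
Multiplication by $\chi$ is bounded on $\Hc$, because $\rho(\omega-h)/\rho(\omega)\leq C(1+|h|)^{\alpha d}$.
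We take $f=\chi G$ in the first identity of \eqref{repro} and $f=\chi g$ in the second, and obtain
\[
G(x)-g(x)=s\big(\langle\chi G,g\rangle-\langle G,\chi g\rangle\big)+\int_D(b-a)\chi Gg .
\]
The last integral is at most $C\delta\Nc(s)$ in absolute value. The first term equals
\[
s\iint\hat\chi(h)\,\frac{\hat G(\omega-h)}{\sqrt{\rho(\omega-h)}}\,\frac{\overline{\hat g(\omega)}}{\sqrt{\rho(\omega)}}\,m_h(\omega)\,d\omega\,dh,\qquad m_h(\omega)=\sqrt{\frac{\rho(\omega-h)}{\rho(\omega)}}-\sqrt{\frac{\rho(\omega)}{\rho(\omega-h)}} .
\]
We have $s\|G\|_\Hc^2\leq C\Nc(s)$ and $s|\hat g|^2/\rho\leq C\rho/(\rho+s)$, so its absolute value is at most
\[
C\Nc(s)\int|\hat\chi(h)|\Big(\frac1{\Nc(s)}\int m_h^2\,\frac{\rho}{\rho+s}\,d\omega\Big)^{1/2}dh .
\]
Here $m_h^2\leq C(1+|h|)^{\alpha d}$, and $m_h(\omega)\to0$ as $\min_j|\omega_j|\to\infty$ for each $h$.
By the second claim of Lemma \ref{L:dim} and dominated convergence, the bound is $o(\Nc(s))$.
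Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:var}]
In the first two steps, $\varepsilon>0$ is fixed and $\Psi=\Psi_\kappa$.

\emph{Step 1: an approximate equation.}
Let $w=1/(t+\bar v)$ and $\bar Q=(\kappa+S_{\varepsilon+pw})^{-1}$.
For $Q$, $Q_1$ and $\bar Q$, we use the notation $Q(x,y)=\langle\phi_x,Q\phi_y\rangle$.
These kernels are symmetric, and their squared $L^2(D)$ norms in either variable are at most $Cn$.
We start from $Q-\bar Q=Q(\bar Q^{-1}-Q^{-1})\bar Q$, insert the second identity in \eqref{SM}, and take expectations. This gives
\[
\bar v(x)-\Psi[\varepsilon+pw](x)=\frac1n\,\E\int_D\Big(\frac{Q(x,y)}{t(y)+\bar v(y)}-\frac{Q_1(x,y)}{t(y)+v_1(y)}\Big)\bar Q(x,y)\,p(y)\,dy .
\]
By \eqref{SM} and \eqref{apriori},
\[
\E\|Q(x,\cdot)-Q_1(x,\cdot)\|_{L^2(D)}\leq Cn^{-1/2}\,\E|Q_1(x,X_1)|\leq C .
\]
So replacing $Q$ by $Q_1$ changes the right-hand side by at most $Cn^{-1/2}$.
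After this replacement, the integrand is bounded by $C|v_1(y)-\bar v(y)|\,|Q_1(x,y)\bar Q(x,y)|$.
Integrating in $x$ first and using \eqref{conc}, we get
\begin{equation}
\label{approx}
\|\bar v-\Psi[\varepsilon+pw]\|_{L^1}\leq Cn^{-1/2}+C\,\E\|v_1-\bar v\|_{L^1}\longrightarrow0 .
\end{equation}

\emph{Step 2: stability.}
Let $u_\varepsilon(x)$ solve $u_\varepsilon=(\varepsilon+p/(t+u_\varepsilon))^{1/\alpha-1}$.
The contraction argument for \eqref{fixed} shows that $u_\varepsilon$ is well defined and bounded, and that $u_\varepsilon\to u(t(\cdot),p(\cdot))$ uniformly as $\varepsilon\to0$.
Put $w_0=1/(t+u_\varepsilon)$, and define $F(w')=w'\,(t+\Psi[\varepsilon+pw'])$.
Then $F(w)\to1$ in $L^1$ by \eqref{approx}, and $F(w_0)\to1$ in $L^1$ by Lemma \ref{L:weyl}.

By \eqref{apriori}, the function $h=\log(w/w_0)$ is bounded uniformly in $n$.
For $\theta\in[0,1]$, let $b=pw_0e^{\theta h}$, and let $G$ be the kernel of $(\kappa+S_{\varepsilon+b})^{-1}$. Then
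\[
n\frac{d}{d\theta}\int_Dhb\,\Psi[\varepsilon+b]=\int_Dh(x)^2b(x)G(x,x)\,dx-\iint_{D\times D}h(x)h(y)b(x)b(y)G(x,y)^2\,dx\,dy .
\]
This is nonnegative, because $2h(x)h(y)\leq h(x)^2+h(y)^2$ and $\int_Db(y)G(x,y)^2dy\leq G(x,x)$.
Integrating over $\theta$ gives
\[
\int_Dp\,t\,(w-w_0)\log\frac{w}{w_0}\leq\int_Dp\,h\,(F(w)-F(w_0))\longrightarrow0 .
\]
Hence $w\to w_0$ and $\bar v\to u_\varepsilon$ in $L^2(D)$.
By \eqref{conc}, $\E\|v^{t,\varepsilon}-u_\varepsilon\|_{L^1}\to0$.

\emph{Step 3: removing $\varepsilon$.}
We have $Q^{t,\varepsilon}\preceq Q^{t,0}\preceq C(\Sigma+\kappa)^{-1}$ with $C$ independent of $\varepsilon$.
The resolvent identity and Theorem \ref{T:spec}(a) give
\begin{equation}
\label{remove}
\E\|v^t-v^{t,\varepsilon}\|_{L^1}=\frac\varepsilon n\,\E\tr(SQ^{t,0}SQ^{t,\varepsilon})\leq\frac{C\varepsilon}n\,\E\tr B^2\leq C\varepsilon,
\end{equation}
again with $C$ independent of $\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$.
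\end{proof}

\subsection{Limit of the Prediction Weights}
For a constant $t\geq0$, let $\Lb^t(x)=(\Kb+t\tau\Ib)^{-1}\kb(x)$, so that $f_{n,t\tau}(x)=\sum_iL_i^t(x)Y_i$.

\begin{theorem}[{\bf Prediction Weights}]
\label{T:weights}
For every constant $t\geq0$ and every bounded measurable function $g$ on $D$,
\[
\int_D\Big|\sum_ig(X_i)L_i^t(x)^2-g(x)V_t(x)\Big|\,dx\longrightarrow0\qquad\text{and}\qquad\max_i|L_i^t(X)|\longrightarrow0
\]
in probability.
\end{theorem}
\begin{proof}
Suppose first that $t>0$.
The minimizer in \eqref{variational} is $\Lb^t(x)$.
Using it as a trial vector for the noise levels $t\pm\theta g$, with $\theta>0$ small, we obtain
\[
\frac{v^{t+\theta g}(x)-v^t(x)}{\theta}\leq\sum_ig(X_i)L_i^t(x)^2\leq\frac{v^t(x)-v^{t-\theta g}(x)}{\theta}.
\]
By Theorem \ref{T:var}, the two outer terms converge in $L^1(\Pbb\otimes dx)$ to difference quotients of $u$.
As $\theta\to0$, both quotients tend uniformly to $gV_t$. This proves the first claim.

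For the second claim, note that $L_i^t(x)=(Q^{t,0}\phi_x)(X_i)/(nt)$, and define $L_i^{t,\varepsilon}$ in the same way from $Q^{t,\varepsilon}$.
By \eqref{SM} and \eqref{fourth}, $\E\sum_iL_i^{t,\varepsilon}(X)^4\to0$ for each $\varepsilon>0$.
The operator $\Delta=Q^{t,0}-Q^{t,\varepsilon}$ satisfies $0\preceq\Delta\preceq Q^{t,0}$, so $\Delta\Sigma\Delta\preceq t\,\Delta(Q^{t,0})^{-1}\Delta\preceq t\Delta$. Therefore
\[
|\Lb^t(x)-\Lb^{t,\varepsilon}(x)|^2=\frac{\langle\phi_x,\Delta\Sigma\Delta\phi_x\rangle}{nt^2}\leq\frac{v^t(x)-v^{t,\varepsilon}(x)}{t}.
\]
The second claim follows from \eqref{remove} by letting $\varepsilon\to0$.

It remains to pass to $t=0$.
Let $(\mu_j,\zb_j)$ be the eigenpairs of $\Kb$, with $\zb_j$ orthonormal, and put $m_j=\tau/\mu_j$.
The functions $e_j=\mu_j^{-1/2}\sum_iz_{ji}\phi_i$ are orthonormal in $\Hc$ and satisfy $\Sigma e_j=(\mu_j/n)e_j$. Hence
\[
\zb_j^\top\Lb^t(x)=\frac{\sqrt{\mu_j}}{\mu_j+t\tau}\,e_j(x),\qquad \|e_j\|_{L^2(D)}^2=\frac{\mu_j+\tau}{n}\,\langle e_j,Be_j\rangle .
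\]
It follows that
\[
\int_D|\Lb^0-\Lb^t|^2\leq\frac{t^2}n\sum_jm_j^2(1+m_j)\langle e_j,Be_j\rangle\leq t^2\Big(\frac1n\sum_jm_j^4(1+m_j)^2\Big)^{1/2}\Big(\frac{\tr B^2}n\Big)^{1/2}.
\]
The factor that multiplies $t^2$ does not depend on $t$, and it is $O_P(1)$ by Theorem \ref{T:spec}.
Moreover, $\int_D|\Lb^t|^2\to\int_DV_t\leq\alpha-1$ for each $t>0$, and $V_t\to V_0$ uniformly as $t\to0$.
Both claims for $t=0$ now follow from the triangle and Cauchy--Schwarz inequalities, by letting $n\to\infty$ and then $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $\zb\in\R^n$, write $J\zb=\sum_iz_iL_i^t$.
For a function $f$, write $Jf$ for $J$ applied to its values at the inputs.
By the definition of $B$,
\[
\|f\|_{L^2(D)}^2\leq\|B\|\Big(\frac1n\sum_if(X_i)^2+\kappa\|f\|_\Hc^2\Big)\qquad\text{for all } f\in\Hc .
\]
The function $J\zb$ satisfies $\sum_i(J\zb)(X_i)^2\leq|\zb|^2$ and $\|J\zb\|_\Hc^2\leq|\zb|^2/\mu_{\min}$.
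For $g\in\Hc$, we have $\|g-Jg\|_\Hc\leq\|g\|_\Hc$ and $\sum_i(g-Jg)(X_i)^2\leq t\tau\|g\|_\Hc^2$. Thus
\begin{equation}
\label{stable}
\|J\zb\|_{L^2(D)}^2\leq\frac\Lambda n|\zb|^2,\qquad \|g-Jg\|_{L^2(D)}^2\leq(1+t)\Lambda\kappa\|g\|_\Hc^2 .
\end{equation}
With $\xi_i=Y_i-f^*(X_i)$, we split the error as
\[
f_{n,t\tau}-f^*=\underbrace{Jf^*-f^*}_{\text{Bias}}+\underbrace{J\xi}_{\text{Noise}} .
\]

To bound the bias, extend $f^*$ to an element of $H^\beta(\R^d)$, and let $g$ be its projection onto the frequencies $|\omega|\leq n^{1/(2d)}$.
Then $\|f^*-g\|_{L^2}^2\leq Cn^{-\beta/d}$ and $\|g\|_\Hc^2\leq Cn^{\alpha/2}$.
By Markov's inequality, $\frac1n\sum_i(f^*-g)(X_i)^2=O_P(n^{-\beta/d})$.
Now \eqref{stable}, \eqref{scales} and Theorem \ref{T:spec} give
\[
\|Jf^*-f^*\|_{L^2(D)}^2\leq\Lambda\cdot O_P\big(n^{-\beta/d}+\kappa n^{\alpha/2}\big)\longrightarrow0\qquad\text{in probability.}
\]

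For the noise, write $\int_D(J\xi)^2p=\xi^\top\mathbf M\xi$, where $\|\mathbf M\|\leq p_1\Lambda/n$ by \eqref{stable}.
Given the inputs, the $\xi_i$ are independent and centered with bounded fourth moments.
So the conditional variance of this quadratic form is at most $C\tr\mathbf M^2\leq C\Lambda^2/n$, which tends to zero in probability.
Its conditional mean is $\int_D\sum_i\sigma^2(X_i)L_i^t(x)^2p(x)\,dx$, which tends to $\E[V_t(X)\sigma^2(X)]$ by Theorem \ref{T:weights}.
Since $R(f)=R^*+\int_D(f-f^*)^2p$, this proves (a). For $t=0$ the limit is $\alpha R^*$.

For (b), we condition on $X,X_1,\dots,X_n$.
Then $(J\xi)(X)$ is a sum of independent centered terms.
By Theorem \ref{T:weights}, its variance tends to $V_t(X)\sigma^2(X)$ in probability.
The sum of the fourth moments of its terms is at most $C|\Lb^t(X)|^2\max_iL_i^t(X)^2$, which tends to zero in probability.
The bias at $X$ also tends to zero in probability.
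Lyapunov's central limit theorem, applied along almost surely convergent subsequences, gives the normal limit conditionally on all inputs.
Averaging over $X_1,\dots,X_n$ proves (b).
\end{proof}

\section{Error Analysis for Classification, Ridge Regression, and Random Features}
\label{Sec:apps}

\subsection{Classification}
Let $\Phi$ be the standard normal distribution function, with $\Phi(-\infty)=0$.

\begin{corollary}[{\bf Limit of the Classification Error}]
Suppose that $Y\in\{-1,1\}$, and let $m=|f^*(X)|$. Then
\[
\Pbb\big(\operatorname{sign}f_n(X)\neq Y\big)\longrightarrow\E\Big[\frac{1-m}2+m\,\Phi\Big(-\frac{m}{\sqrt{(\alpha-1)(1-m^2)}}\Big)\Big],
\]
where the probability is over the training sample and the test pair.
\end{corollary}
\begin{proof}
Here $\sigma^2(X)=1-m^2$, so the limit law in Theorem \ref{main}(b) has no atom at zero.
Given $X$ and the training sample, the error probability is $(1-m)/2$, plus $m$ if the signs of $f_n(X)$ and $f^*(X)$ differ.
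The claim follows from Theorem \ref{main}(b) and bounded convergence.
\end{proof}
For example, let the clean classes be sets of finite perimeter, and flip each label with probability $\eta<1/2$.
The error of the Laplace interpolant on clean labels then tends to $\Phi\big(-(1-2\eta)/\sqrt{4\eta(1-\eta)}\big)$.
This is exponentially small in $1/\eta$, whereas the limit for the nearest neighbor rule is $\eta$.

\subsection{Ridge Regression and the Gaussian Ansatz}

\begin{corollary}[{\bf Range of the Ansatz}]
Let $\sigma^2$ be a positive constant and let $\lambda=t\tau_n$.
If $t=0$ or $p\equiv1$, then the two sides of \eqref{ansatz} have the same limit.
If $p$ is not almost everywhere constant, then the right-hand side has a strictly larger limit for all sufficiently small $t>0$.
\end{corollary}
\begin{proof}
Define $\bar p$ by $\bar p^{\,1/\alpha-1}=\E\,p(X)^{1/\alpha-1}$.
Since $\df_1(s)=\Nc(s)\int_Dp\,\Psi_s[p]$, Lemmas \ref{L:dim} and \ref{L:weyl} give $\df_1(z\kappa)/n\to z^{-1/\alpha}\bar p^{\,1/\alpha-1}$ for all $z>0$.
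These functions of $z$ are convex, so they converge locally uniformly together with their derivatives.
From $\df_2(s)=\df_1(s)+s\df_1'(s)$, we get $\df_2/\df_1\to1-1/\alpha$.
With $\bar u=u(t,\bar p)$, the solution $s$ in \eqref{ansatz} satisfies $s/\kappa\to t+\bar u$ and $\df_1(s)/n\to\bar u/(t+\bar u)$.
The right-hand side of \eqref{ansatz} therefore tends to $R^*(1+\partial_tu(t,\bar p))$.
By Theorem \ref{main}, the left-hand side tends to $R^*(1+\E\,\partial_tu(t,p(X)))$.
These limits agree if $t=0$ or $p\equiv1$.
In general, $\partial_tu(t,b)=(\alpha-1)(1-\alpha tb^{\alpha-1})+O(t^2)$ uniformly for $b\in[p_0,p_1]$.
Jensen's inequality for $y\mapsto y^{-\alpha}$ gives $\E\,p(X)^{\alpha-1}>\bar p^{\,\alpha-1}$ unless $p$ is constant.
\end{proof}

\subsection{Random Features}
Draw $\omega_1,\dots,\omega_N$ from $\rho$, independently of each other and of the data, and let $k_N(x,y)=\frac1N\sum_l\cos(2\pi\langle\omega_l,x-y\rangle)$ \cite{RR}.
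Let $f^\sharp$ be the minimum-norm interpolant for $k_N$.
We compare it with $f_n$ through a spectral approximation, in the manner of \cite{Avron}.

\begin{corollary}[{\bf Random Feature Interpolation}]
Let $N\geq n^{\alpha+\eta}$ for some $\eta>0$.
Then $f^\sharp$ exists with probability tending to one, and $R(f^\sharp)\to\alpha R^*$ in probability.
\end{corollary}
\begin{proof}
Identify $(\zb,h)\in\R^n\oplus L^2(D)$ with the measure $\nu=\sum_iz_i\delta_{X_i}+h\,dx$, and give this space the squared norm $n|\zb|^2+\|h\|_{L^2}^2$.
Let $T$ and $T_N$ be the operators of the quadratic forms $\iint k\,d\nu\,d\nu$ and $\iint k_N\,d\nu\,d\nu$.
Given the inputs, $T_N$ is an average of i.i.d.\ positive operators with trace $2$ and mean $T$.
Let $Z=(T+\kappa)^{-1/2}(T_N-T)(T+\kappa)^{-1/2}$.
Since $N\kappa\geq cn^\eta$, inequality \eqref{ros3} with $M=2/\kappa$ and large $r$ gives $\|Z\|=O_P(n^{-\eta/3})$.

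For $\nu=(\zb,0)$, we have $\langle\nu,(T+\kappa)\nu\rangle\leq\Lambda\,\zb^\top\Kb\zb$.
Hence the Gram matrix $\Kb_N$ of $k_N$ satisfies $\Kb_N\succeq\Kb/2$ with probability tending to one.
On this event, $\nu_1=(\Kb_N^{-1}\yb,0)$ satisfies
\[
\langle\nu_1,(T+\kappa)\nu_1\rangle\leq4\Lambda|\yb|^2/\mu_{\min}\leq\Lambda^2\cdot O_P(1/\kappa).
\]
For $\|h\|_{L^2}\leq1$, let $\nu_2=(-\int_Dh\Lb^0,\,h)$, so that $\int f\,d\nu_2=\int_Dh\,(f-Jf)$ with $t=0$.
Then $\langle\nu_2,T\nu_1\rangle=0$, and \eqref{stable} gives $\langle\nu_2,(T+\kappa)\nu_2\rangle\leq3\Lambda\kappa$.
Since $Jf^\sharp=f_n$,
\[
\int_Dh\,(f^\sharp-f_n)=\langle\nu_2,(T_N-T)\nu_1\rangle\leq\|Z\|\,\Lambda^{3/2}\cdot O_P(1)
\]
uniformly in $h$. Thus $\|f^\sharp-f_n\|_{L^2(D)}\to0$ in probability, and Theorem \ref{main} applies.
\end{proof}

\section{Conclusion}
We determined the limiting risk of minimum-norm interpolation with tensor-product kernels in every fixed dimension $d\geq2$.
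It is $\alpha$ times the Bayes risk, as the Gaussian ansatz predicts, and the prediction at a test point is asymptotically normal.
The statements are asymptotic.
Our concentration bound decays like $\log^{1-d}n$, so the limit may be approached slowly.
The proof relies on the product structure and does not apply to radial kernels, such as the Laplace kernel with the Euclidean norm.
Finding the limiting constant for those kernels, and the rate of convergence for product kernels, are natural next questions.

\end{document}
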